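# Sharp Convergence Rates for Adaptive Sticky Metropolis on Univariate Targets with Regular Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the total variation convergence rate of the adaptive sticky Metropolis and multiple-try Metropolis algorithms of Martino, Casarin, Leisen and Luengo on a class of targets for which their Doeblin bound is trivial. The target is a positive continuous density on the real line, with strictly log-convex tails and a regularly varying logarithmic derivative. The initial support set has two points in each tail. With the randomized update tests, the distance after $t$ iterations is $t^{-\beta+o(1)}$ for tails like $\exp(-|x|^\alpha)$, $0<\alpha<1$, where $\beta>1$ solves $\beta=\alpha(\beta^{1/\alpha}-1)$. For tails of order $|x|^{-1-\nu}$ it has exact order $t^{-1}(\log t)^{-\nu}$. These rates hold for every fixed starting point and number of tries, and no update test improves them. With the deterministic threshold test, or without adaptation, convergence is slower than any power of $t$. For log-concave tails and piecewise constant interpolation, the randomized tests give geometric convergence.

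**Keywords:** Adaptive Markov chain Monte Carlo, Multiple-try Metropolis, Heavy tails, Subgeometric convergence.

## 1 Introduction

The efficiency of a Markov chain Monte Carlo (MCMC) method depends on how well its proposal matches the target. Adaptive methods try to learn a good proposal during the run (e.g., see Haario et al. (2001) and Roberts and Rosenthal (2007)). In one dimension this can be done by interpolating the target at a growing set of support points, as in Gilks and Wild (1992) and Gilks et al. (1995).

Martino et al. (2013, 2018) combined interpolation with the multiple-try Metropolis (MTM) transition of Liu et al. (2000), and called the result adaptive sticky MTM (ASMTM). Their main convergence result (Martino et al., 2013, Theorem 2) extends a theorem of Holden et al. (2009). It states that, if the proposal at iteration $j$ satisfies the Doeblin condition $q_j\ge\kappa_j\pi$, then the law $p_t$ of the chain satisfies

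$$\|p_t-\pi\|_{TV}\le 2\,E\prod_{j=1}^t(1-\kappa_j).\tag{1}$$

Their proposals have exponential tails. For a target with heavier tails, including the generalized Gaussian mixtures in their experiments, every $\kappa_j$ is therefore zero and (1) gives no information. They remark that other tail constructions are possible. Here we analyse the algorithm with its original tails.

Much is known when the proposal is fixed. The independence sampler is geometrically ergodic exactly when $\pi/q$ is essentially bounded (Mengersen and Tweedie, 1996). The exact rate in that case is given by Wang (2022) and, for MTM, by Yang and Liu (2023). For unbounded weights, Deligiannidis et al. (2024) prove polynomial rates under a moment condition, which fails for our heavy-tailed targets. Daeijavad and Asoodeh (2026) remove the moment condition, but their bound is then slower than any polynomial.

For adaptive chains, Brown and Rosenthal (2024) give general subgeometric upper and lower bounds. Their upper bounds compare the chain with one whose adaptation has stopped, and so inherit the rate of the frozen kernels. Holden et al. (2009, Example 3) observed numerically, for a different algorithm, that adaptation helps on a Cauchy target.

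We replace (1) by matching upper and lower rates for univariate targets with regular log-convex tails, assuming that the initial support points reach both tails. With a randomized update test the ASMTM converges polynomially, at an explicit exponent, although every frozen proposal gives convergence slower than any polynomial. To our knowledge these are the first sharp rates for sticky samplers. The main work is to control how fast the support set expands and how large the normalizing constant of the proposal becomes. We also show that the deterministic update test loses the polynomial rate.

We borrow several ideas. Regeneration into the target is due to Holden et al. (2009) and rests on splitting (Nummelin, 1978). Restriction to a set of bounded weights is used for fixed proposals by Daeijavad and Asoodeh (2026). Lower bounds by comparison of tail probabilities follow Hairer (2009) and Brown and Rosenthal (2024).

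Section 2 recalls the algorithm. Section 3 states the rates, Section 4 gives examples and Section 5 concludes. All proofs are in Appendix A.

## 2 Adaptive Sticky Multiple-Try Metropolis

### 2.1 The algorithm

Let $\pi$ be a continuous, strictly positive probability density on $\mathbb R$. Put $U=-\log\pi$ and $U_\pm(x)=U(\pm x)$. Fix a starting point $x_0$, a number of tries $M\ge1$, and a finite initial support set $S_0$ with at least four points. Choose the origin so that the second smallest point of $S_0$ is $-R_-<0$ and the second largest is $R_+>0$.

We assume throughout that $U_\pm$ is continuously differentiable on $[R_\pm,\infty)$, with positive derivative. This makes all the proposals below integrable.

Each finite set $S\supseteq S_0$ determines an interpolant $\tilde q_S>0$ of $\pi$. Write

$$Z_S=\int\tilde q_S,\qquad q_S=\frac{\tilde q_S}{Z_S},\qquad w_S=\frac{\pi}{q_S},\qquad \varphi_S=\max\Big\{\frac{\pi}{\tilde q_S},\frac{\tilde q_S}{\pi}\Big\}.$$

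**Algorithm 1. ASMTM (Martino et al., 2013).** Given $(x_{t-1},S_{t-1})=(x,S)$:

1. **Proposal.** Draw $y_1,\dots,y_M$ independently from $q_S$. Select $j$ with probability proportional to $w_S(y_j)$.
2. **Transition.** With probability
$$\min\Big\{1,\frac{\sum_i w_S(y_i)}{w_S(x)+\sum_{i\ne j}w_S(y_i)}\Big\},$$
set $x_t=y_j$ and $z_j=x$. Otherwise set $x_t=x$ and $z_j=y_j$. In both cases set $z_i=y_i$ for $i\ne j$.
3. **Update test.** Select $i$ with probability proportional to $\varphi_S(z_i)$. Set $S_t=S\cup\{z_i\}$ with probability $\eta_S(z_i)$, and $S_t=S$ otherwise.

The case $M=1$ is the adaptive sticky Metropolis algorithm. We normalize $\pi$ only for convenience, since the algorithm does not need its normalizing constant.

### 2.2 Construction of the proposal

Let $S=\{s_1<\dots<s_m\}$, and let $L_j$ be the line that agrees with $\log\pi$ at $s_j$ and $s_{j+1}$. The tails are $\tilde q_S=e^{L_1}$ on $(-\infty,s_1]$ and $\tilde q_S=e^{L_{m-1}}$ on $(s_m,\infty)$. In between we allow any measurable rule such that, for a constant $A\ge1$,

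$$e^{L_j(x)}\le\tilde q_S(x)\le A\max\{\pi(s_j),\pi(s_{j+1})\},\qquad x\in(s_j,s_{j+1}].\tag{2}$$

Three of the four constructions of Martino et al. (2013) satisfy (2) with $A=1$:

- exponential pieces $e^{L_j}$;
- uniform pieces $\max\{\pi(s_j),\pi(s_{j+1})\}$;
- linear pieces, which interpolate $\pi$ itself.

The remaining one, due to Gilks et al. (1995), uses $\exp\max\{L_j,\min(L_{j-1},L_{j+1})\}$. It satisfies (2) when $\log\pi$ is locally Lipschitz. Indeed, within the convex hull of $S_0$ one neighbouring line has bounded slope, and outside it the inner neighbouring line decreases outwards.

### 2.3 Update tests

A *test* is any measurable function $\eta_S(z)$ with values in $[0,1]$. We call it *responsive* if

$$\inf\{\eta_S(z):\ \log\varphi_S(z)\ge\epsilon\}>0\quad\text{for every }\epsilon>0.$$

Both randomized tests of Martino et al. (2013) are responsive. For $\gamma>0$ and $\varepsilon_0\ge0$ they are

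$$\eta_S=(1-1/\varphi_S)^\gamma\qquad\text{and}\qquad\eta_S=\big[1+\exp\{-\gamma(|\pi-\tilde q_S|-\varepsilon_0)\}\big]^{-1}.$$

Their deterministic *threshold test* is $\eta_S=\mathbf 1\{|\pi-\tilde q_S|>\varepsilon_0\}$, with $\varepsilon_0>0$.

## 3 Rates of convergence

Let $D_t=\|p_t-\pi\|_{TV}=2\sup_B|P(x_t\in B)-\pi(B)|$. We write $f\asymp g$ if $f/g$ is eventually bounded between positive constants. Constants may depend on $\pi$, $x_0$, $S_0$, $M$, the construction and the test.

### 3.1 Heavy tails

**Assumption (H).** There is $\alpha\in[0,1)$ such that, for both signs:

- $U'_\pm$ is strictly decreasing on $[R_\pm,\infty)$;
- $U'_\pm(vx)/U'_\pm(x)\to v^{\alpha-1}$ as $x\to\infty$, for every $v>0$;
- $\liminf_{x\to\infty}xU'_\pm(x)>1$.

Under (H) we have $U(x)=o(|x|)$, so $\inf_xq_S(x)/\pi(x)=0$ for every $S$.

Set $\beta_0=1$. For $0<\alpha<1$ let $\beta_\alpha$ be the root in $(1,\infty)$ of

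$$\beta=\alpha(\beta^{1/\alpha}-1).\tag{3}$$

It is unique because $\alpha(v-1)-v^\alpha$ increases from $-1$ to $\infty$ on $[1,\infty)$.

**Theorem 1.** *Assume (H) and (2), and let the test be responsive. For every $x_0$ and $M$:*

*(i) If $xU'_\pm(x)\to\infty$, which is automatic when $\alpha>0$, then*
$$D_t=t^{-\beta_\alpha+o(1)}.$$

*(ii) If $\pi(x)\asymp|x|^{-1-\nu}$ as $|x|\to\infty$, with $\nu>0$, then*
$$D_t\asymp t^{-1}(\log t)^{-\nu}.$$

*In both cases the lower bound holds for every test, responsive or not.*

The exponent can be read informally as follows. After $t$ iterations the support set reaches a point $r$ with $U(r)\approx\log t$. Beyond $r$ the log-proposal is close to the tangent of $\log\pi$. The chain can reach equilibrium up to the point $y$ at which the importance weight is about $t$, that is, where $U(y)=U'(r)(y-r)$. This is equation (3) with $\beta=U(y)/U(r)$, and the error is the target mass beyond $y$.

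### 3.2 The role of the update test

**Theorem 2.** *Assume (H) and (2). For every test, $x_0$ and $M$ there are $c,C>0$ such that, for large $t$,*
$$D_t\le C\,\pi(|x|>c\log t).$$
*For the threshold test and for the non-adaptive sampler ($\eta\equiv0$), there is also $C'$ such that, for large $t$,*
$$D_t\ge\tfrac12\,\pi(|x|>C'\log t)=t^{-o(1)}.$$

Thus every test gives convergence under (H), but a fixed threshold, however small, loses the polynomial rate.

### 3.3 Light tails

For log-concave tails and uniform pieces the constants in (1) are positive. They are not bounded away from zero, because $Z_S$ is unbounded, so (1) does not directly give a geometric rate.

**Theorem 3.** *Let $U_\pm$ be convex on $[R_\pm,\infty)$ and let the test be responsive. Suppose that uniform pieces are used, or that linear pieces are used and $\pi$ is convex on $(-\infty,-R_-]$ and on $[R_+,\infty)$. Then for every $x_0$ and $M$ there are $c,C>0$ with $D_t\le Ce^{-ct}$.*

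## 4 Examples

### 4.1 Generalized Gaussian distributions and mixtures

The density $\pi(x)\propto\exp(-|x|^\alpha)$, $0<\alpha<1$, satisfies (H) for all $R_\pm>0$. Equation (3) gives $\beta_{1/3}\approx1.879$ and $\beta_{1/2}=1+\sqrt2$, and $\beta_\alpha\to\infty$ as $\alpha\uparrow1$.

Consider the mixtures Mix1 and Mix2 of Martino et al. (2013, Section 6.2). In each tail a component of shape $1/2$ dominates. The ratio of the other component to it vanishes faster than any power, together with its first two derivatives. Hence (H) holds with $\alpha=1/2$ once $R_\pm$ are large enough, and the randomized tests give
$$D_t=t^{-(1+\sqrt2)+o(1)}.$$
The threshold test gives only $-\log D_t\asymp\sqrt{\log t}$. These statements need a wider initial set than the three-point sets used in their simulations.

### 4.2 Student distributions

With $\nu$ degrees of freedom, $U'(x)=(\nu+1)x/(\nu+x^2)$, so (H) holds when $R_\pm\ge\sqrt\nu$. The randomized tests give $D_t\asymp t^{-1}(\log t)^{-\nu}$. The threshold test and the non-adaptive sampler give $D_t\asymp(\log t)^{-\nu}$. Randomized adaptation therefore reduces the error by a factor of exact order $t$.

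## 5 Conclusions

Under (H), where the Doeblin bound is trivial, the sticky samplers converge for every update test. For responsive tests we found the exact exponent for Weibull-type tails and the exact order for polynomial tails. Neither depends on the number of tries or on the interpolation rule within (2).

The constants are not explicit, and we have not identified the $o(1)$ term in Theorem 1(i). We have not treated initial sets that miss the tails, or the use of the algorithms within a Gibbs sampler.

## A Proofs

All support sets contain $S_0$. The positive constants $c,C$ may change from line to line. They may depend on fixed parameters $p,\rho,\epsilon$, but never on the current support set or on time.

### A.1 Regeneration and the first move

Let $J=[-R_-,R_+]$. The density $\pi$ is bounded, and the endpoints of $J$ are support points. So (2) gives $\delta\in(0,1)$ such that, for all $S$,

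$$\delta\le\tilde q_S/\pi\le1/\delta\ \text{ on }J,\qquad Z_S\ge c,\qquad\sup\tilde q_S\le C.\tag{4}$$

We use the following bound repeatedly. Suppose that trials are made at iterations determined by the past, and that each succeeds with conditional probability at least $\theta$. Then $\exp(\tfrac\theta2\,\#\text{trials}-\#\text{successes})$ is a supermartingale. Hence, for real $m,l\ge0$,

$$P(\text{at some time there have been at least }m\text{ trials and at most }l\text{ successes})\le e^{l-\theta m/2}.\tag{5}$$

The pair $(x_t,S_t)$ is a Markov chain. Write $P_{x,S}$ for its law from $(x,S)$, and $P=P_{x_0,S_0}$. Given the candidates, $x$ is exchanged with $y_j$ with probability

$$\frac{w_S(y_j)}{\max\{w_S(x),w_S(y_j)\}+\sum_{i\ne j}w_S(y_i)}.\tag{6}$$

On that event, the new state $y$ and the vector $z=(z_1,\dots,z_M)$ therefore have the sub-probability law

$$\frac{\pi(dy)\,\delta_x(dz_j)\prod_{i\ne j}q_S(dz_i)}{\max\{w_S(x),w_S(y)\}+\sum_{i\ne j}w_S(z_i)}.\tag{7}$$

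Suppose $W\ge1$ and $w_S\le W$ on $K\cup\{x\}$. Replace the maximum by $W$, and apply Jensen's inequality with $\int w_Sq_S=1$. This shows that the sum of (7) over $j$ dominates a product measure

$$\mathbf 1_K(y)\,\pi(dy)\,\mu_{x,S}(dz),\qquad\mu_{x,S}(\mathbb R^M)\ge\frac M{W+M-1}\ge\frac1W.\tag{8}$$

Let $Q_S$ denote the law, and also the expectation, of the *free support process* started at $S$. At each iteration this process draws $z_1,\dots,z_M$ independently from the current proposal and applies step 3. The first lemma is a form of the invariance theorems of Holden et al. (2009) and Martino et al. (2013).

**Lemma 1.** *Start the chain from $(x,S)$ with $x\sim\pi$. Then the support sets have law $Q_S$. Moreover $x_n$ has law $\pi$ and is independent of the support sets up to time $n$.*

**Proof.** The product of (6) and $\pi(x)\prod_iq_S(y_i)$ is symmetric in $x$ and $y_j$. Hence the passage from $(x,y_1,\dots,y_M)$ to the new state and $z$ preserves $\pi\otimes q_S^{\otimes M}$. Step 3 uses only $S$ and $z$, so the claim follows by induction. □

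Define
$$\Delta_n(S)=\int\pi(dx)\,\|P_{x,S}(x_n\in\cdot)-\pi\|_{TV}.$$
The Markov property, the triangle inequality and Lemma 1 give

$$\Delta_{m+n}(S)\le Q_S[\Delta_n(S_m)].\tag{9}$$

**Lemma 2.** *Let $K$ be a Borel set and $W\ge1$. Let $\mathcal G$ be a measurable class of support sets such that $w_{S'}\le W$ on $K$ for all $S'\in\mathcal G$. Then, for $n\ge1$,*
$$\Delta_n(S)\le10\,\pi(K^c)+2e^{-n/(16W)}+2Q_S\big(\#\{0\le k<n:S_k\notin\mathcal G\}>n/2\big).$$

**Proof.** We may assume $\pi(K)\ge1/2$. Call time $k$ good if $x_k\in K$ and $S_k\in\mathcal G$. By (8), a transition from a good time can be generated by first tossing a coin with success probability at least $1/(2W)$. On success the new state is drawn from $\pi(\cdot\mid K)$ independently of $z$, and hence independently of the new support set.

Let $T$ be the first time at which the state is produced by a success. Given $T=k\le n$ and $S_k$, the law of $x_k$ is at distance $2\pi(K^c)$ from $\pi$. By Lemma 1, the conditional law of $x_n$ is then at distance at most $2\pi(K^c)$ from $\pi$. Together with (5), this gives

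$$\|P_{x,S}(x_n\in\cdot)-\pi\|_{TV}\le2\pi(K^c)+2e^{-n/(16W)}+2P_{x,S}(\text{fewer than }n/4\text{ times }k<n\text{ are good}).$$

On the last event, either $S_k\notin\mathcal G$ at more than $n/2$ times, or $x_k\notin K$ at more than $n/4$ times. Now integrate over $x\sim\pi$ and apply Lemma 1. By Markov's inequality the second alternative has probability at most $4\pi(K^c)$. □

To handle the fixed starting point, let $\tau$ be the first iteration at which a candidate is accepted. Let $S^*$ be the random set obtained from $S$ by step 3, with $z_1=x_0$ and with fresh independent draws $z_2,\dots,z_M\sim q_S$. Put

$$\sigma_k(\cdot)=C_0\,P(\tau\ge k,\ S_{k-1}^*\in\cdot),\qquad C_0=\sup_S\frac M{w_S(x_0)}.$$

The constant $C_0$ is finite by (4).

**Lemma 3.** *The law of $(S_0,\dots,S_k)$ restricted to $\{\tau>k\}$ is dominated by its law under $Q_{S_0}$. Moreover,*
$$P(\tau=k,\ x_k\in dy,\ S_k\in dS)\le\pi(dy)\,\sigma_k(dS),\tag{10}$$
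$$D_t\le2P(\tau>t/2)+\sum_{k\le t/2}\int\Delta_{t-k}(S)\,\sigma_k(dS).\tag{11}$$

**Proof.** On a rejection $z$ is the vector of candidates, so its sub-probability law is at most $q_S^{\otimes M}$. This proves the first claim. For (10), bound the denominator of (7) below by $w_S(x_0)$ and use the symmetry of step 3 in the $z_i$. Conditioning on $(\tau,x_\tau,S_\tau)$ then gives (11). □

### A.2 The support process for heavy tails

Assume (H). We treat the right tail and write $R=R_+$. Every statement has a mirror image for the left tail.

Let $a=a(S)<b=b(S)$ be the two largest points of $S$. Both are nondecreasing as points are added. For $x>b$,

$$\tilde q_S(x)=\pi(b)e^{-\lambda(x-b)},\qquad\lambda=\frac{U(b)-U(a)}{b-a}\in[U'(b),U'(a)].$$

For $r\ge R$ put
$$\bar\pi(r)=\int_r^\infty\pi,\qquad g_r(x)=\pi(r)e^{-U'(r)(x-r)}.$$
The ratio $\pi/g_r$ increases strictly from $1$ to $\infty$ on $[r,\infty)$. Concavity of $U$, the bounds on $\lambda$ and (2) give

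$$\tilde q_S\ge\pi\text{ on }[R,b],\qquad\tilde q_S\le\pi\text{ on }(b,\infty),\qquad\pi(b)/\lambda\le\bar\pi(b),\tag{12}$$

$$\tilde q_S\ge g_r\text{ on }[r,\infty)\text{ if }R\le r\le a,\qquad\tilde q_S\le g_r\text{ on }(r,\infty)\text{ if }r\ge b.\tag{13}$$

Next we locate points at which a responsive test acts. For each $\rho>1$ there is $\epsilon>0$ such that

$$\log\varphi_S(z)\ge\epsilon\quad\text{whenever }z\ge\rho b\ \text{ or }\ \rho a\le z\le b/\rho.\tag{14}$$

To see this, consider
$$\log(\pi/g_r)(\rho r)=\int_r^{\rho r}(U'(r)-U'(y))\,dy.$$
It is positive and continuous in $r$. By bounded convergence it is asymptotic to $rU'(r)\int_1^\rho(1-v^{\alpha-1})\,dv$. Its infimum $\epsilon_\rho$ over $r\ge R$ is therefore positive.

The case $z\ge\rho b$ now follows from (13) with $r=b$. In the other case $[z/\rho,\rho z]\subseteq[a,b]$, so the chord of $U$ over $[a,b]$ lies below its chord over $[z/\rho,\rho z]$. Comparison with the tangent at $z$ gives
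$$\log\frac{\tilde q_S(z)}{\pi(z)}\ge U(z)-\frac{\rho U(z/\rho)+U(\rho z)}{1+\rho}\ge\frac{\epsilon_\rho}{1+\rho},$$
which proves (14).

We control the normalizing constant through the upper Riemann sum
$$G(S)=1+\sum_j(s_{j+1}-s_j)\max_{[s_j,s_{j+1}]}\pi.$$
By (2) and (12), $Z_S\le AG(S)$. Adding a point inside the convex hull of $S$ does not increase $G$. Adding $z>b$ increases it by $\pi(b)(z-b)$.

In the free process, the point added to $S$ has sub-probability density
$$f_S(z)=Mq_S(z)\,\eta_S(z)\,E\Big[\frac{\varphi_S(z)}{\varphi_S(z)+\sum_{i=2}^M\varphi_S(z_i)}\Big]\le Mq_S(z).$$
With probability at least $cG(S)^{1-M}$, all of $z_2,\dots,z_M$ lie in $J$, where $\varphi_S\le1/\delta$. Since $\varphi_S(z)\ge1$, a responsive test satisfies

$$f_S(z)\ge cG(S)^{1-M}q_S(z)\ge c'G(S)^{-M}\tilde q_S(z)\quad\text{whenever }\log\varphi_S(z)\ge\epsilon.\tag{15}$$

**Lemma 4.** *Let $p\ge1$ and $\Gamma=\sup_kG(S_k)$.*

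*(a) For every test and $n\ge1$, $Q_S[\max_{k\le n}G(S_k)^p]\le CnG(S)^p$.*

*(b) For a responsive test, $Q_S[\Gamma^p]\le CG(S)^p$.*

**Proof.** Split the increase of $G$ caused by an extension from $b$ to $z>b$ as
$$\pi(b)(\min\{z,2b\}-b)+\pi(b)(z-2b)^+.$$
The first term is at most $\int_b^z\pi(\max\{R,y/2\})\,dy$. Successive extensions cover disjoint intervals, so these terms sum to at most a constant.

Call the extension *long* if $z>2b$, and call $v=\lambda(z-2b)$ its *overshoot*. By (12) the second term is at most $v\bar\pi(b)$. The $i$-th long extension starts from $b\ge2^{i-1}R$. Hence

$$\max_{k\le n}G(S_k)\le G(S)+C+\sum_iv_i\,\bar\pi(2^{i-1}R)+(\text{the analogous left sum}),\tag{16}$$

where the sums run over the long extensions up to time $n$. The last condition in (H) makes $\bar\pi$ decay at least as a power, so $\sum_ii\,\bar\pi(2^{i-1}R)<\infty$.

At a given iteration, an overshoot larger than $v$ on the right has conditional probability at most

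$$Mq_S\big((2b+v/\lambda,\infty)\big)=Me^{-v}q_S\big((2b,\infty)\big).\tag{17}$$

So the largest overshoot up to time $n$ has $p$-th moment at most $Cn$, and (16) gives (a).

For (b), let $N\ge2G(S)$. At a set with $G\le N$, (14) and (15) show that (17) is at most $CN^{M-1}e^{-v}$ times the conditional probability of a long extension. Consider the event that the $i$-th long extension starts from such a set and has overshoot larger than $i\sqrt N$. Summing over the time of that extension bounds its probability by $CN^{M-1}e^{-i\sqrt N}$.

Suppose that none of these events occurs, for any $i$ and on either side. If $G$ exceeded $N$, then (16), at the first time it did so, would give $N<N/2+C+C\sqrt N$. This is impossible for large $N$. Therefore
$$Q_S(\Gamma>N)\le Ce^{-\sqrt N/2}\qquad\text{for all }N\ge2G(S),$$
which implies (b). □

**Lemma 5.** *For every test and $p\ge1$, $P(\tau>k)\le Ck^{-p}$. The measure $\sigma=\sum_k\sigma_k$ satisfies $\int G^p\,d\sigma<\infty$.*

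**Proof.** By (4) and (13), $w_S\le CG(S)$ on $J\cup\{x_0\}$. By (8), the acceptance probability from $(x_0,S)$ is at least $c/G(S)$. So (5) and Lemma 3 give
$$P(\tau>k)\le e^{-c\sqrt k}+Q_{S_0}\Big(\max_{i\le k}G(S_i)>\sqrt k\Big).$$
By Lemma 4(a), this decays faster than every power.

Adding $x_0$ increases $G$ by at most a constant. Adding a draw $z>b$ increases it by at most $\lambda(z-b)$, by (12), and this exceeds $v$ with probability at most $e^{-v}$. Thus $E[G(S^*)^p]\le CG(S)^p$. The Cauchy–Schwarz inequality and Lemmas 3 and 4(a) now give
$$\int G^p\,d\sigma_k\le C\,P(\tau\ge k)^{1/2}\,Q_{S_0}[G(S_{k-1})^{2p}]^{1/2}\le C\big(kP(\tau\ge k)\big)^{1/2},$$
which is summable. □

The next lemma bounds the speed of expansion. Fix $\rho>1$ and define, for $j\ge0$,
$$r_j=R\rho^j,\qquad h_j=r_j\,\pi(r_j)\,e^{-(\rho^6-1)r_jU'(r_j)},\qquad\Lambda(r)=\sum_{j:\,r_j<r}\frac1{h_j}.$$

**Lemma 6.** *For a responsive test, $p\ge1$, $n\ge1$ and $r>0$,*
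$$Q_S\big(a(S_n)<r\big)\le C\,G(S)^{2Mp}\big(\Lambda(r)/n\big)^p.$$

**Proof.** We may assume $r>R$ and $n\ge\Lambda(r)$. Put $N=(n/\Lambda(r))^{1/(2M)}$. Let $T_j$ be the number of times $k\ge0$ with $r_j\le a(S_k)<r_{j+1}$ and $G(S_k)\le N$. At such a time, call the next iteration a success if it adds a point of

- $[r_{j+5},r_{j+6}]$, in the case $b(S_k)<r_{j+4}$;
- $[r_{j+2},r_{j+3}]$, in the case $b(S_k)\ge r_{j+4}$.

In both cases (14) applies on the interval, and (13) gives $\tilde q_{S_k}\ge g_{r_j}(r_{j+6})$ there. By (15), a success has conditional probability at least $cN^{-M}h_j$.

After a success in the first case, that case cannot recur. After a success in the second case, $a\ge r_{j+2}$. So there are at most two successes, and (5) gives
$$Q_S(T_j\ge m)\le\exp(2-cN^{-M}h_jm).$$
The $L^{2p}$ norm of $T_j$ is therefore at most $CN^M/h_j$.

If $a(S_n)<r$ and $\Gamma\le N$, then $\sum_{j:r_j<r}T_j\ge n$. The inequalities of Minkowski and Markov, with Lemma 4(b), yield
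$$Q_S(a(S_n)<r)\le C\big(N^M\Lambda(r)/n\big)^{2p}+CG(S)^{2Mp}N^{-2Mp}.$$
Substituting the value of $N$ completes the proof. □

**Lemma 7.** *Suppose $xU'(x)\to\infty$. Then $xU'(x)/U(x)\to\alpha$ and $\log\bar\pi(x)\sim-U(x)$. For large $r$, let $y(r)>r$ be the solution of $(\pi/g_r)(y)=e^{U(r)}$. Then $U(y(r))/U(r)\to\beta_\alpha$.*

**Proof.** Karamata's theorem (Bingham et al., 1987, Theorem 1.5.11) states that $xf(x)/\int_R^xf\to\alpha$ for a locally bounded, regularly varying $f$ of index $\alpha-1\ge-1$. Taking $f=U'$ gives the first claim, and hence $U(vr)/U(r)\to v^\alpha$.

For large $x$ we have $\pi(x)/U'(R)\le\bar\pi(x)\le x\pi(x)$. The lower bound uses $U'\le U'(R)$, and the upper bound uses $yU'(y)\ge2$ for $y\ge x$. Since $\log x=o(U(x))$, the second claim follows.

For fixed $v\ge1$,
$$\frac{\log(\pi/g_r)(vr)}{U(r)}=\frac{U(r)+(v-1)rU'(r)-U(vr)}{U(r)}\longrightarrow1+\alpha(v-1)-v^\alpha.$$
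If $\alpha>0$, the limit is strictly increasing in $v$ and equals $1$ at $v=\beta_\alpha^{1/\alpha}$. By monotonicity, $y(r)/r\to\beta_\alpha^{1/\alpha}$ and $U(y(r))/U(r)\to\beta_\alpha$.

If $\alpha=0$, put $\xi=rU'(r)/U(r)\to0$ and $x=r(1+2/\xi)$. Potter's bound (Bingham et al., 1987, Theorem 1.5.6) gives $U'(vr)\le2v^{-1/2}U'(r)$ for all $v\ge1$ and large $r$. Hence
$$U(x)-U(r)\le4rU'(r)\sqrt{x/r}=o(U(r)).$$
It follows that $\log(\pi/g_r)(x)=(2-o(1))U(r)$. So $r<y(r)\le x$ for large $r$, and $U(y(r))/U(r)\to1$. □

### A.3 Proofs of the theorems

**Proof of Theorem 1, upper bounds.** Fix $0<\epsilon<1/2$ and $p\ge1$. Suppose that $K$ is an interval on which $\pi/\tilde q_{S'}\le n^{1-2\epsilon}/\delta$ for all $S'\supseteq S$. Apply Lemma 2 with
$$\mathcal G=\{S'\supseteq S:G(S')\le n^\epsilon\},\qquad W=An^{1-\epsilon}/\delta.$$
With Lemma 4(a) this gives, for every test,

$$\Delta_n(S)\le10\,\pi(K^c)+CG(S)^pn^{1-\epsilon p}.\tag{18}$$

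Let $t$ be large and $n=\lfloor t/4\rfloor$. For $k\le t/2$ write $t-k=m+n$, so that $m\ge n$.

*Case (i).* Choose $r$ with $U(r)=(1-2\epsilon)\log n$, and take $\rho^6=1+\epsilon$. Since $xU'(x)\le U(x)$ eventually, $1/h_j\le Cr_j^{-1}e^{(1+\epsilon)U(r_j)}$. Thus $\Lambda(r)\le Cn^{1-\epsilon}$, and Lemma 6 gives
$$Q_S(a(S_m)<r)\le CG(S)^{2Mp}n^{-\epsilon p}.$$

If $a(S_m)\ge r$, then (12) and (13) give $\pi/\tilde q_{S'}\le e^{U(r)}=n^{1-2\epsilon}$ on $[R,y(r)]$ for all $S'\supseteq S_m$. Let $K$ be the interval with right endpoint $y(r)$ and with left endpoint defined in the same way from $U_-$. By Lemma 7, $\pi(K^c)=n^{-(1-2\epsilon)\beta_\alpha+o(1)}$.

Outside the two exceptional events, one for each tail, (18) applies to $S_m$ and $K$. On them we use $\Delta_n\le2$. Then (9) and Lemma 4(b) give
$$\Delta_{t-k}(S)\le n^{-(1-2\epsilon)\beta_\alpha+o(1)}+CG(S)^{2Mp}n^{1-\epsilon p},$$
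where the $o(1)$ does not depend on $S$ or $k$. Take $p$ large and insert this in (11). By Lemma 5, $D_t\le t^{-(1-2\epsilon)\beta_\alpha+o(1)}$. Finally let $\epsilon\downarrow0$.

*Case (ii).* For $x\ge2R$ we have $xU'(x)/2\le U(x)-U(x/2)\le C$. So there is a finite $B$ with $xU'_\pm(x)\le B$ on $[R_\pm,\infty)$. Let $a_*(S)$ be the smaller of $a(S)$ and its left analogue, and put
$$K=\{|x|\le a_*(S)\log n/(2B)\}.$$
For $x\in K$ with $x\ge a=a(S)$, and for $S'\supseteq S$, (13) gives
$$\frac{\pi(x)}{\tilde q_{S'}(x)}\le\frac{\pi(x)}{g_a(x)}\le e^{Bx/a}\le n^{1/2}.$$
The left tail is symmetric, and (4) and (12) cover the rest of $K$. So (18), with $\epsilon=1/4$ and $p=12$, gives

$$\Delta_n(S)\le C\big(a_*(S)\log n\big)^{-\nu}+CG(S)^{12}n^{-2}.\tag{19}$$

With $\rho=2$ we have $h_j\ge cr_j^{-\nu}$ and $\Lambda(r)\le Cr^\nu$. Lemma 6 with $p=2$ then yields
$$Q_S[a(S_m)^{-\nu}]=\int_0^\infty Q_S\big(a(S_m)<u^{-1/\nu}\big)\,du\le\int_0^\infty\min\Big\{1,\frac{CG(S)^{4M}}{(um)^2}\Big\}du\le\frac{CG(S)^{4M}}m.$$
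The same holds on the left. By (9), (19) and Lemma 4(b),
$$\Delta_{t-k}(S)\le CG(S)^{4M+12}\,t^{-1}(\log t)^{-\nu}.$$
Now (11) and Lemma 5 give the upper bound. □

**Proof of Theorem 1, lower bounds.** Let the test be arbitrary, and take $y\ge s\ge R$ with $y>x_0$. We bound $P(x_t>y)$ according to the position of $b(S_t)$.

If $x_t>y$ and $b(S_t)\le s$, then some candidate exceeded $y$ while $b\le s$. By (4), (13) and the monotonicity of $g_s/\pi$,

$$P(x_t>y,\ b(S_t)\le s)\le Ct\int_y^\infty g_s\le Ct\,\frac{g_s(y)}{\pi(y)}\,\bar\pi(y).\tag{20}$$

For the other part, note that $x_t>y$ forces $\tau\le t$. By (10) and the independence in Lemma 1,
$$P(x_t>y,\ b(S_t)>s)\le\bar\pi(y)\sum_{k\le t}\int Q_S\big(b(S_{t-k})>s\big)\,\sigma_k(dS).$$
While $b\le s$, a draw exceeds $s$ with probability at most $C\bar\pi(s)$, by (12). So the integrand is at most $\mathbf 1\{b(S)>s\}+Ct\bar\pi(s)$. The measure $\sigma$ is finite by Lemma 5, and therefore

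$$\frac{P(x_t>y)}{\bar\pi(y)}\le\sigma(b>s)+Ct\,\bar\pi(s)+Ct\,\frac{g_s(y)}{\pi(y)}.\tag{21}$$

The first term tends to zero as $s\to\infty$. Whenever the right side is at most $1/2$, we have $D_t\ge\bar\pi(y)$.

*Case (i).* Take $U(s)=(1+\epsilon)\log t$ and $y=y(s)$. Then $g_s(y)/\pi(y)=t^{-1-\epsilon}$ and $\bar\pi(s)=t^{-1-\epsilon+o(1)}$, so the right side of (21) tends to zero. By Lemma 7, $D_t\ge t^{-(1+\epsilon)\beta_\alpha+o(1)}$. Let $\epsilon\downarrow0$.

*Case (ii).* Take $s=(\ell t)^{1/\nu}$, with $\ell$ so large that the second term of (21) is at most $1/4$. Take $y=s(1+2\log t)$. Since $sU'(s)\ge1$ eventually,
$$g_s(y)/\pi(y)\le C(\log t)^{1+\nu}t^{-2}.$$
Hence $D_t\ge\bar\pi(y)\ge ct^{-1}(\log t)^{-\nu}$ for large $t$. □

**Proof of Theorem 2.** Since $\bar\pi(x)\ge\pi(x)/U'(R)$ and $U(x)=o(x)$, we have $\bar\pi(c\log t)=t^{-o(1)}$ for every $c>0$.

By (13), $\pi(x)/\tilde q_S(x)\le e^{U'(R)x}$ for all $S$ and $x\ge R$. So, for small $c$, large $t$ and $k\le t/2$, (18) applies with $n=t-k$, $\epsilon=1/4$, $p=12$ and $K=[-c\log t,c\log t]$. Then (11) and Lemma 5 give $D_t\le C\pi(K^c)+Ct^{-2}$. The second term is negligible, which proves the upper bound.

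The threshold test never adds a point $z>b$ with $\pi(z)\le\varepsilon_0$, because $|\pi(z)-\tilde q_S(z)|\le\pi(z)$ by (12). So, for this test and for $\eta\equiv0$, there is a deterministic $s$ with $b(S_t)\le s$ for all $t$.

Take $y=C'\log t$ with $C'\ge2/U'(s)$. Then $g_s(y)/\pi(y)\le t^{-2+o(1)}$, and (20) gives $D_t\ge\bar\pi(y)$ for large $t$. The same argument applies on the left, after increasing $C'$ if necessary. Averaging the two bounds completes the proof. □

**Proof of Theorem 3.** We use only Section A.1. The hypotheses give $\tilde q_S\ge\pi$ outside $J$, so $w_S\le Z_S/\delta$ everywhere.

Let $\lambda_0=\min_\pm U'_\pm(R_\pm)>0$. By convexity, $\tilde q_S(z)\le Ce^{-\lambda_0|z|}$ outside the convex hull of $S$. Put $d(S)=\max_{s\in S}|s|$ and $F(S)=e^{\lambda_0d(S)/2}$. One iteration of the free process increases $F$ by at most a constant in expectation, so

$$Q_S[F(S_n)]\le F(S)+Cn.\tag{22}$$

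Call $z$ *isolated* if it lies in the convex hull of $S$, at distance at least $1$ from $S$, and $\tilde q_S(z)\ge2\pi(z)$. We claim that the non-isolated points have $\tilde q_S$-mass at most a constant $C_1\ge1$.

This is clear for $J$, for the exterior of the hull, and for $\{\tilde q_S<2\pi\}$. In an interval $(s_j,s_{j+1}]$ to the right of $R_+$, the points within distance $1$ of $S$ have mass at most
$$\min\{2,s_{j+1}-s_j\}\,\pi(s_j)\le\int_{s_j}^{s_{j+1}}\pi(\max\{R_+,y-2\})\,dy.$$
These terms have a bounded sum, and the left tail is symmetric. This proves the claim.

If $Z_S>2C_1$, all $M$ draws are isolated with probability at least $2^{-M}$. The test is responsive, so an isolated point is then added with probability at least a constant $\theta>0$. The isolated points added up to time $n$ are at distance at least $1$ from each other and from the ends of $S_n$. Their number is therefore at most $2d(S_n)$. By (5) and (22),

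$$Q_S\big(\#\{k<n:Z_{S_k}>2C_1\}>n/2\big)\le e^{-\theta n/8}+Q_S\big(d(S_n)>\theta n/16\big)\le CF(S)e^{-cn}.\tag{23}$$

Apply Lemma 2 with $K=\mathbb R$, $\mathcal G=\{S':Z_{S'}\le2C_1\}$ and $W=2C_1/\delta$. This gives $\Delta_n(S)\le CF(S)e^{-cn}$.

On $\mathcal G$ the acceptance probability is at least $1/W$, by (8). So (5), Lemma 3 and (23) give $P(\tau>k)\le Ce^{-ck}$. Finally, $E[F(S^*)]\le F(S)+C$, so Lemma 3 and (22) give $\int F\,d\sigma_k\le Ck$. Substitution in (11) yields
$$D_t\le Ce^{-ct/2}+C\sum_{k\le t/2}k\,e^{-c(t-k)},$$
which decays geometrically. □
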